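\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\ep{\varepsilon}
\def\te{\theta}
\def\om{\omega}
\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\D{\mathbb{D}}
\def\A{{\mathcal A}}
\def\M{{\mathcal M}}
\def\Lop{{\mathcal L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{On the maximization of convex functionals of the support function
in any dimension, and the convex sets farthest from a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Among the convex sets of $\R^n$ with a given mean width and with Steiner point at the origin, we seek those which maximize the integral over the sphere of a convex function of the support function $h$ and of its gradient. We prove that in every dimension, and for every rotation-invariant convex integrand which is not affine, the maximizers are exactly the line segments. No symmetry is required of the sets. It follows that segments are the sets farthest from the ball for all the $L^p$ and Sobolev distances, and that sharp moment inequalities known for norms extend to all support functions. For $n\geq3$ the invariance is essential: without it, the maximizers of quadratic functionals are dense in the class. The proof rests on a comparison principle for measures on the sphere, which also shows that great subspheres have the smallest tubular neighborhoods among closed minimal submanifolds.
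\end{abstract}

\section{Introduction}
Fix the size of a convex set of $\R^n$ by prescribing its mean width, fix its position by prescribing its Steiner point, and ask how much its support function $h$ can still oscillate. The oscillation may be measured by the variance of $h$, by an $L^p$ distance to a ball, by an entropy, by a norm of $\nabla h$, or in general by an integral
$$\int F(h,|\nabla h|)\,d\sigma$$
over the unit sphere, the integrand being convex in $(h,\nabla h)$. Averaging over rotations shows that the ball minimizes all these quantities. The purpose of this article is to prove that they also have a common maximizer, the line segment or ``needle,'' and that apart from the trivial case of an affine integrand there is no other.

The question comes from the article \cite{HH} of Harrell and Henrot. Working in the plane, and building on ideas of Lamboley and Novruzi \cite{LN}, they showed that convex quadratic functionals of $h$ and $h'$ are maximized by triangles or needles, and deduced that the set farthest from a given one in the $L^2$ distance is a needle. Behind the first result lies the fact that triangles and needles are the only planar convex sets which cannot be decomposed as Minkowski sums. Indecomposability remains a necessary condition for the maximizers of a strictly convex functional in higher dimensions (see \cite{BFL} for problems of this type), but from dimension three on it is satisfied by a dense family of sets. We shall see that for integrands depending on the direction no analogue of the theorem on triangles is possible. For those which do not, the problem is solved here completely.

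Some particular cases were known in all dimensions. For zonoids, which are averages of needles, the inequality is that of Jensen. McMullen \cite{McM} proved that needles maximize $\max h$. For centrally symmetric sets, the sharp comparison of $\int h^p$ with $\int h$ is a consequence of the $S$-inequality of Lata\l a and Oleszkiewicz \cite{LO}; further reverse H\"older inequalities for symmetric sets can be found in \cite{PPV}. The present result allows sets without symmetry, integrands without homogeneity, and dependence on the gradient.

There are two main steps. In the first we write $h$ as a constant minus a positive superposition of the functions $\int(\te\cdot\om-c)_+\,d\mu(\om)$, where $\mu$ is the first area measure of the set. These functions satisfy a wave equation in $(\te,c)$. Nevertheless their integrals above a level $\ell$ turn out to satisfy an \emph{elliptic} differential inequality in $(c,\ell)$, with equality for the needle, so that the maximum principle applies. The idea of comparing integral means through a maximum principle goes back to Baernstein's star function \cite{Ba}. This step settles the integrands which do not involve $\nabla h$. In the second step, a general integrand is reduced to elementary ones attached to the chords of a quarter circle, and each of these is controlled by an integrand without gradient by means of an explicit vector field.

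Section \ref{sec2} contains the notation, the facts we need on area measures, and the comparison principle, together with its application to minimal submanifolds. The main result is stated in Subsection \ref{sec31} and proved in the rest of Section \ref{sec3}. In Section \ref{sec4} we determine the sets farthest from a ball, derive the moment inequalities, and finish with integrands which depend on the direction.

\section{Notation and preliminary results}\label{sec2}
\subsection{Notation}
Let $n\geq2$, let $\Sp$ be the unit sphere of $\R^n$ and $\sigma$ its uniform probability measure. The symbols $\nabla$, $\dv$ and $\Delta$ refer to the sphere. We put $y_\pm=\max(\pm y,0)$. Convex sets are nonempty and compact, but may have empty interior, and \cite{Sch} is our reference for their standard properties. The support function and the Steiner point of $K$ are
$$h_K(\te):=\max_{x\in K}x\cdot\te,\qquad s(K):=n\int h_K(\te)\,\te\,d\sigma .$$
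One always has $s(K)\in K$. For almost every $\te$ the maximum defining $h=h_K$ is attained at the single point $x_K(\te)=h(\te)\te+\nabla h(\te)$, so that
\begin{equation}\label{contact}
h^2+|\nabla h|^2\leq(\max h)^2 .
\end{equation}
The mean width of $K$ is $2\int h_K\,d\sigma$. We normalize it to be that of the needles $\Sigma_e:=[-e,e]$, $e\in\Sp$, and consider the class
$$\A:=\Big\{K\subset\R^n\ \mbox{convex}:\ s(K)=0,\ \int h_K\,d\sigma=m\Big\},\qquad m:=\int|\te_1|\,d\sigma .$$
For a needle, $h=|e\cdot\te|$ and $|\nabla h|=r_0(h)$, where
$$r_0(a):=\sqrt{1-a^2}.$$
We denote by $\nu$ the distribution of $|\te_1|$ under $\sigma$. Its density on $(0,1)$ is proportional to $r_0^{\,n-3}$.

For $K\in\A$, the distribution
$$\mu_K:=\frac{\Delta h_K+(n-1)h_K}{(n-1)m}\,\sigma$$
is a probability measure, the normalized first area measure of $K$. It is centered, that is, $\int\om\,d\mu_K=0$, because $\Delta+n-1$ annihilates linear functions. For $\Sigma_e$ it is the uniform measure on $\Sp\cap e^\perp$. When $h$ is smooth, the matrix of radii of curvature $Q:=\nabla^2h+hI$ is positive semidefinite, and $\mu_K$ is proportional to $(\tr Q)\sigma$.

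To \emph{regularize} a function or a measure on $\Sp$ will mean to average its rotations against smooth positive densities on $SO(n)$ which concentrate at the identity. Applied to $K\in\A$, this gives sets $K_j\in\A$ with smooth support functions $0<h_j\leq\max h$, such that $h_j\to h$ uniformly and, by convexity, $\nabla h_j\to\nabla h$ almost everywhere.

With a probability measure $\mu$ on $\Sp$ we associate the function
$$W_\mu(\te,c):=\int(\te\cdot\om-c)_+\,d\mu(\om),\qquad \te\in\Sp,\ c\in\R,$$
and we write $W_K$ for $W_{\mu_K}$. The function $W_\sigma$ depends only on $c$, and $\int W_\mu(\te,c)\,d\sigma=W_\sigma(c)$ for every $\mu$. On functions of $z=\te\cdot\om$ the Laplacian is $(1-z^2)\partial_z^2-(n-1)z\partial_z$. Hence, for $|c|<1$,
\begin{equation}\label{hinge}
(\Delta+n-1)(z-c)_+=(1-c^2)\,\delta_c(z)-(n-1)\,c\,{\bf 1}_{\{z>c\}},
\end{equation}
and $W=W_\mu$ satisfies, in the sense of distributions on $\Sp\times(-1,1)$,
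\begin{equation}\label{wave}
\Delta W+(n-1)W=(1-c^2)\,\partial_c^2W+(n-1)\,c\,\partial_cW .
\end{equation}

Finally, given an integer $0\leq d\leq n-2$, let $\zeta$ be the first coordinate of a uniform random point of the unit sphere of $\R^{d+1}$, and let $\psi(c):={\mathbb E}(\zeta-c)_+$. The function $\psi$ is smooth on $(-1,1)$ and equals $c_-$ elsewhere. We denote by $\M_d$ the set of probability measures $\mu$ on $\Sp$ such that $W_\mu(\te,c)\leq\psi(c)$ for all $\te$ and $c$. Taking $c=-1$ shows that these measures are centered. By Jensen's inequality they therefore satisfy
\begin{equation}\label{range}
c_-\leq W_\mu(\te,c)\leq\psi(c).
\end{equation}
The set $\M_d$ is weakly closed and stable under regularization. For any centered $\mu$ we have
\begin{equation}\label{second}
\int_{-1}^1W_\mu(\te,c)\,dc=\frac12+\frac12\int(\te\cdot\om)^2\,d\mu(\om).
\end{equation}
In particular, if $\mu\in\M_d$ then $\int(\te\cdot\om)^2d\mu\leq{\mathbb E}\zeta^2=1/(d+1)$, and equality forces $\te\cdot\om$ to have the distribution of $\zeta$.

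\subsection{The area measure}
We need two properties of $\mu_K$. The first is that it cannot be more concentrated than the uniform measure on an equator. This is a form of the monotonicity formula, which we obtain by Stein's method \cite{St}.

\begin{lemma}\label{stein}
Let $\mu$ be a centered probability measure on $\Sp$. Suppose that for every $e\in\Sp$ and every polynomial $f$ which is nondecreasing on $[-1,1]$ one has, with $z=e\cdot\om$,
\begin{equation}\label{steineq}
d\int zf(z)\,d\mu\leq\int(1-z^2)f'(z)\,d\mu .
\end{equation}
Then $\mu\in\M_d$.
\end{lemma}
\begin{proof}
By approximation with Bernstein polynomials, it is enough to prove $\int q(z)\,d\mu\leq{\mathbb E}q(\zeta)$ for polynomials $q$ which are convex on $[-1,1]$. If $d=0$, then $\zeta=\pm1$, and we simply bound $q$ by its chord. If $d\geq1$, a descent on the degree gives a polynomial $f$ and a constant $q_0$ with
$$d\,zf-(1-z^2)f'=q-q_0 .$$
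The density of $\zeta$ is proportional to $(1-z^2)^{d/2-1}$, and an integration by parts gives $q_0={\mathbb E}q(\zeta)$. Differentiating twice, we find for $g=f'$
$$(2d+2)g+(d+4)zg'-(1-z^2)g''=q''\geq0 .$$
At a minimum point of $g$ on $[-1,1]$, whether interior or not, $zg'\leq0$ and $(1-z^2)g''\geq0$. Thus $g\geq0$, and \eqref{steineq} is the required inequality.
\end{proof}

\begin{proposition}\label{areameasure}
If $K\in\A$, then $\mu_K\in\M_{n-2}$.
\end{proposition}
\begin{proof}
We may assume $h$ smooth. Since the Ricci curvature of $\Sp$ is $n-2$, we have $\dv Q=\nabla\tr Q$. The tensor $\widetilde Q:=(\tr Q)I-Q$ is therefore divergence free. Moreover $\widetilde Q\leq(\tr Q)I$ and $\tr\widetilde Q=(n-2)\tr Q$. As $\nabla^2z=-zI$ and $|\nabla z|^2=1-z^2$, integration of $\dv(f(z)\widetilde Q\nabla z)$ gives, for nondecreasing $f$,
$$(n-2)\int zf(z)\tr Q\,d\sigma=\int f'(z)\,\widetilde Q\nabla z\cdot\nabla z\,d\sigma\leq\int(1-z^2)f'(z)\tr Q\,d\sigma ,$$
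and Lemma \ref{stein} applies.
\end{proof}

The second property concerns the recovery of $h_K$ from $\mu_K$. The Green function of this problem was found by Berg \cite{Be}. What matters here is that it is a concave function of $\te\cdot\om$, and we derive it in a form which displays this.

\begin{proposition}\label{green}
There are a constant $C$ and a continuous function $\kappa>0$ on $(-1,1)$, depending only on $n$, such that for every $K\in\A$
\begin{equation}\label{repr}
h_K(\te)=C-\int_{-1}^1\kappa(c)\,W_K(\te,c)\,dc\qquad\mbox{for almost every }\te .
\end{equation}
\end{proposition}
\begin{proof}
Let $w$ be the density of $\te_1$, which is proportional to $(1-z^2)^{(n-3)/2}$, and put
$$\tilde w(z):=(1-z^2)w(z),\qquad\Theta(c):=\int_{-1}^c\tilde w(z)\,dz .$$
Then $\tilde w'=-(n-1)zw$ and $\Theta(1)=1-1/n$. Suppose first that $h_K$ is smooth, and fix $\te$. Let $H(z)$ be the mean of $h_K-m$ over $\{\om\in\Sp:\te\cdot\om=z\}$, and let $G(c):=\int_c^1Hw\,dz$. The two constraints defining $\A$ give
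$$G(-1)=0,\qquad\int_{-1}^1G\,dc=\int_{-1}^1(1+z)Hw\,dz=0 .$$
Testing \eqref{hinge} against $h_K-m$, we obtain
$$(n-1)m\,(W_K(\te,c)-W_\sigma(c))=\tilde w(c)H(c)-(n-1)cG(c).$$
Consequently $Y:=G/\tilde w$ satisfies $Y'=-(n-1)m\,w\tilde w^{-2}(W_K-W_\sigma)$. By l'H\^opital's rule $Y$ is bounded near $-1$ and tends to $(h_K(\te)-m)/(n-1)$ at $1$. An integration by parts in $\int_{-1}^1Y\Theta'\,dc=0$ now yields
$$h_K(\te)-m=-\int_{-1}^1\kappa\,(W_K-W_\sigma)\,dc,\qquad\kappa:=n(n-1)m\,\frac{\Theta w}{\tilde w^2}.$$
The function $\kappa$ is bounded near $-1$. Near $1$ it is $O((1-c)^{-(n+1)/2})$, while $W_\sigma(c)=O((1-c)^{(n+1)/2})$. Hence $C:=m+\int\kappa W_\sigma\,dc$ is finite and \eqref{repr} holds.

For a general $K$, the right side of \eqref{repr} belongs to $L^1(\sigma)$, since $\int\kappa W_\sigma\,dc<\infty$. Both sides commute with regularization, and we pass to the limit in $L^1(\sigma)$.
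\end{proof}

The two propositions give a criterion for recognizing needles, and they contain McMullen's theorem \cite{McM}, which is the second assertion below.

\begin{lemma}\label{needle}
Let $K\in\A$. If $\mu_K$ is supported in $e^\perp$ for some $e\in\Sp$, then $K=\Sigma_e$. Moreover $0\leq h_K\leq1$, and $\max h_K<1$ unless $K$ is a needle.
\end{lemma}
\begin{proof}
If $\mu_K$ is supported in $e^\perp$, the numbers $\int(\te\cdot\om)^2d\mu_K$ add up to $1$ when $\te$ runs through an orthonormal basis of $e^\perp$, and none exceeds $1/(n-1)$. By the observation following \eqref{second}, $\te\cdot\om$ has the distribution of $\zeta$ for every unit vector $\te\perp e$. A measure is determined by its one-dimensional marginals, so $\mu_K=\mu_{\Sigma_e}$, and $K=\Sigma_e$ by \eqref{repr}.

We have $h_K\geq0$ because $s(K)\in K$. Let $k(z):=\int_{-1}^1\kappa(c)(z-c)_+\,dc$, a strictly convex function with values in $[0,\infty]$. The integral in \eqref{repr} equals $\int k(\te\cdot\om)\,d\mu_K$, which is lower semicontinuous in $\te$. Thus, for \emph{every} $e$,
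$$h_K(e)\leq C-\int k(e\cdot\om)\,d\mu_K\leq C-k(0),$$
by Jensen's inequality. For $K=\Sigma_e$ both sides of \eqref{repr} are continuous near $e$, whence $C-k(0)=1$. If $h_K(e)=1$, strict convexity shows that $\mu_K$ is supported in $e^\perp$.
\end{proof}

\subsection{A comparison principle}
Fix a subspace $V$ of dimension $d+1\leq n-1$, and let $\varrho(\te)$ be the length of the projection of $\te$ onto $V$. The uniform measure on $\Sp\cap V$ belongs to $\M_d$, and its function $W$ is
$$W_0(\te,c)={\mathbb E}\,(\varrho(\te)\zeta-c)_+ .$$
This is a nondecreasing function of $\varrho$. It equals $c_-$ for $\varrho\leq|c|$. For $\varrho>|c|$ it equals $\varrho\,\psi(c/\varrho)$ and has the positive derivative ${\mathbb E}\,\zeta{\bf 1}_{\{\zeta>c/\varrho\}}$. Given a measurable set $E\subset\Sp$, we denote by $E^*$ the set of the form $\{\varrho\geq\mbox{const}\}$ which has the same measure.

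\begin{theorem}\label{comparison}
Let $\mu\in\M_d$. Then for all real $c$ and $\ell$,
\begin{equation}\label{comp1}
\int(W_\mu(\te,c)-\ell)_+\,d\sigma\leq\int(W_0(\te,c)-\ell)_+\,d\sigma ,
\end{equation}
and for every measurable set $E\subset\Sp$,
\begin{equation}\label{comp2}
\int_EW_\mu(\te,c)\,d\sigma\leq\int_{E^*}W_0(\te,c)\,d\sigma .
\end{equation}
\end{theorem}
\begin{proof}
Call $U(c,\ell)$ and $U_0(c,\ell)$ the two sides of \eqref{comp1}. The second assertion follows from the first: if $\ell$ is the value of $W_0$ at the threshold which defines $E^*$, then
$$\int_EW_\mu\,d\sigma\leq\ell\sigma(E)+U(c,\ell)\leq\ell\sigma(E^*)+U_0(c,\ell)=\int_{E^*}W_0\,d\sigma .$$
To prove \eqref{comp1} we regularize $\mu$, so that $W=W_\mu$ is smooth on $\Sp\times(-1,1)$. The functions $W$ and $W_0$ satisfy \eqref{range} and have the same mean in $\te$. Hence the continuous function $U-U_0$ vanishes outside the bounded open set
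$$\Omega:=\{(c,\ell):\ |c|<1,\ c_-<\ell<\psi(c)\}.$$
Every point of $\Omega$ can be written uniquely as
\begin{equation}\label{coord}
(c,\ell)=\rho\,(b,\psi(b)),\qquad 0<\rho<1,\quad|b|<1,
\end{equation}
and $\rho$, $b$ depend smoothly on $(c,\ell)$ by the implicit function theorem. The set $\{W_0>\ell\}$ is $\{\varrho>\rho\}$, and $\varrho$ has a smooth density on $(0,1)$, so $U_0$ is smooth in $\Omega$. We introduce in $\Omega$ the operator
$$\Lop:=(1-\rho^2)(b\,\partial_c+\psi\,\partial_\ell)^2+(1-b^2)(\partial_c+\psi'\partial_\ell)^2+(n-1)(c\,\partial_c+\ell\,\partial_\ell-1).$$
Here $\psi$ and $\psi'$ are evaluated at $b$, and the squares denote second directional derivatives, the coefficients not being differentiated. The second order part is elliptic, and its coefficient of $\partial_c^2$ is $(1-\rho^2)b^2+1-b^2=1-c^2$.

Let $\Phi_\ep$ be the convolution of $y_+$ with an even nonnegative mollifier supported in $[-\ep,\ep]$, and put
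$$U_\ep(c,\ell):=\int\Phi_\ep(W-\ell)\,d\sigma,\qquad p:=-\partial_cW=\mu\{\om:\te\cdot\om>c\}.$$
Then $U\leq U_\ep\leq U+\ep$. We differentiate under the integral sign, use \eqref{wave}, and integrate $\Phi_\ep'\Delta W$ by parts. The result is
\begin{equation}\label{LU}
\Lop U_\ep=\int\Phi_\ep''\,B\,d\sigma+(n-1)\int\big[(W-\ell)\Phi_\ep'-\Phi_\ep\big]\,d\sigma ,
\end{equation}
where $\Phi_\ep$ and its derivatives are evaluated at $W-\ell$, and
$$B:=(1-\rho^2)(\psi+bp)^2+(1-b^2)(p+\psi')^2-|\nabla W|^2 .$$
The last integral in \eqref{LU} is at most $2\ep$ in absolute value.

We first apply this to $W_0$, which is smooth where $W_0>c_-$; the computation is thus legitimate for $\ep<\ell-c_-$. On the regular level set $\{W_0=\ell\}$ we have $\varrho=\rho$, $p=-\psi'$, and
$$|\nabla W_0|^2=(\psi-b\psi')^2|\nabla\varrho|^2=(1-\rho^2)(\psi+bp)^2 .$$
So $B=0$ there, and $B=O(\ep)$ on the support of $\Phi_\ep''$. In this case $U_\ep$ is a mollification of $U_0$ in $\ell$, and $\int\Phi_\ep''\,d\sigma=\partial_\ell^2U_\ep$ remains bounded. Letting $\ep\to0$, we get
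\begin{equation}\label{LU0}
\Lop U_0=0\quad\mbox{in }\Omega .
\end{equation}

We now return to $\mu$ and consider the vector
$$X:=\int_{\{\te\cdot\om>c\}}\om\,d\mu(\om)=\nabla W+(W+cp)\,\te .$$
For every $e\in\Sp$,
$$X\cdot e-bp=\int_{\{\te\cdot\om>c\}}(e\cdot\om-b)\,d\mu\leq W_\mu(e,b)\leq\psi(b).$$
Therefore $|\nabla W|^2+(W+cp)^2\leq(\psi+bp)^2$. Since $\rho(\psi+bp)=\ell+cp$ by \eqref{coord}, and $|\ell+cp|\leq2$, it follows that
$$B\geq(W+cp)^2-(\ell+cp)^2\geq-4|W-\ell| .$$
Inserting this in \eqref{LU}, we arrive at
\begin{equation}\label{sub}
\Lop U_\ep\geq-4\ep\,\partial_\ell^2U_\ep-2(n-1)\ep\quad\mbox{in }\Omega .
\end{equation}

Suppose that $\eta:=\max(U-U_0)>0$. For $\ep<\eta/2$, the function $U_\ep-U_0$ attains its maximum over $\R^2$, which is at least $\eta$, in the fixed compact subset $\{U-U_0\geq\eta/2\}$ of $\Omega$. At a maximum point its gradient vanishes and its Hessian is negative semidefinite. In view of \eqref{LU0}, we have there
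$$\Lop U_\ep\leq-(n-1)\eta,\qquad\partial_\ell^2U_\ep\leq\partial_\ell^2U_0 ,$$
and the last quantity is bounded independently of $\ep$. This contradicts \eqref{sub} for small $\ep$.
\end{proof}

Only the case $d=n-2$ is needed for convex sets. The general case has the following consequence, which will not be used later.

\begin{theorem}\label{tubes}
Let $\Gamma$ be a closed minimally immersed submanifold of $\Sp$ of dimension $d$, $1\leq d\leq n-2$. For every $0<\alpha<\pi/2$, the $\alpha$-neighborhood of $\Gamma$ has at least the measure of the $\alpha$-neighborhood of a great $d$-sphere.
\end{theorem}
\begin{proof}
Let $\mu$ be the normalized volume measure of $\Gamma$. The functions $z=e\cdot\om$ satisfy $\Delta_\Gamma z=-d\,z$ and $|\nabla_\Gamma z|^2\leq1-z^2$. Thus $\mu$ is centered and satisfies \eqref{steineq}, and so $\mu\in\M_d$. Take $c=\cos\alpha$. Then $W_\mu(\te,c)$ is nonnegative, and vanishes exactly when $\te$ is at distance at least $\alpha$ from $\Gamma$. As $W_\mu$ and $W_0$ have the same mean, \eqref{comp1} is equivalent to $\int(\ell-W_\mu)_+\,d\sigma\leq\int(\ell-W_0)_+\,d\sigma$. Dividing by $\ell$ and letting $\ell\downarrow0$ gives $\sigma\{W_\mu=0\}\leq\sigma\{W_0=0\}$.
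\end{proof}

\begin{remark}\rm
Gromov's waist theorem \cite{Gr} gives the same bound for some fiber of any continuous map $\Sp\to\R^{n-1-d}$. Klartag \cite{Kl} proved a Gaussian analogue for complex-analytic sets, and noted the difficulty of extending his method to minimal surfaces. Tubes around minimal submanifolds of spheres are studied in \cite{GP,GT} under hypotheses involving the focal distance; none is needed in Theorem \ref{tubes}.
\end{remark}

\section{Integral functionals}\label{sec3}
\subsection{The main result}\label{sec31}
By \eqref{contact} and Lemma \ref{needle}, for $K\in\A$ the pair $(h_K,|\nabla h_K|)$ takes its values in the half disc
$$\D:=\{(a,r)\in\R^2:\ a\geq0,\ a^2+r^2\leq1\}.$$
Let $F$ be a continuous convex function on $\D$ which is even in $r$. The functions $F(h,|\nabla h|)$ obtained in this way are precisely the continuous convex functions of $(h,\nabla h)$ which depend on $\nabla h$ only through its length. We define
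\begin{equation}\label{J}
J(K):=\int F(h_K,|\nabla h_K|)\,d\sigma .
\end{equation}
If $F$ is affine, then $J$ is constant on $\A$. In all other cases the answer is the same.

\begin{theorem}\label{main}
Let $n\geq2$, and suppose that $F$ is not affine. Then the maximizers of the functional \eqref{J} in the class $\A$ are exactly the line segments. In other words, every $K\in\A$ satisfies
$$\int F(h_K,|\nabla h_K|)\,d\sigma\leq\int F\Big(|\te_1|,\sqrt{1-\te_1^2}\Big)\,d\sigma ,$$
and the inequality is strict unless $K$ is a needle.
\end{theorem}

\begin{remark}\rm
The theorem has a simple geometric reading. Apply a uniformly distributed orthogonal transformation $O$ to $K$, and record the highest point $x_{OK}(e_1)$ of the image. For a needle this point is uniformly distributed on the upper unit hemisphere. Then for every $K\in\A$ and \emph{every} convex function $\Psi$ on $\R^n$,
$${\mathbb E}\,\Psi(x_{OK}(e_1))\leq2\int_{\{\te_1>0\}}\Psi\,d\sigma .$$
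Indeed, the left side is $J(K)$ when $F(a,r)$ is the mean of $\Psi(ae_1+r\xi)$ over the unit vectors $\xi\perp e_1$.
\end{remark}

\subsection{Integrands without gradient}
\begin{theorem}\label{scalar}
If $K\in\A$ and $\Phi$ is continuous and convex on $[0,1]$, then
$$\int\Phi(h_K)\,d\sigma\leq\int\Phi\,d\nu .$$
The inequality is strict unless $\Phi$ is affine or $K$ is a needle.
\end{theorem}
\begin{proof}
Up to an affine function, $\Phi(a)$ is the integral of $(t-a)_+-t(1-a)$ against the nonnegative measure $d\Phi'(t)$ on $(0,1)$. It is therefore enough to treat $\Phi(a)=(t-a)_+$ with $0<t<1$.

We use Theorem \ref{comparison} with $d=n-2$ and $V=e_1^\perp$, as Proposition \ref{areameasure} permits. Then $W_0=W_{\Sigma_{e_1}}$, and the sets $E^*$ are the bands $\{|\te_1|\leq\mbox{const}\}$. Let $E=\{h_K<t\}$. Since $E^*$ does not depend on $c$, we can multiply \eqref{comp2} by $\kappa(c)$ and integrate. By \eqref{repr} this gives $\int_Eh_K\,d\sigma\geq\int_{E^*}|\te_1|\,d\sigma$, and hence
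$$\int(t-h_K)_+\,d\sigma=\int_E(t-h_K)\,d\sigma\leq\int_{E^*}(t-|\te_1|)\,d\sigma\leq\int(t-|\te_1|)_+\,d\sigma .$$

Suppose that equality holds throughout. Then $E^*=\{|\te_1|\leq t\}$, so that $0<\sigma(E)<1$, and \eqref{comp2} is an equality for almost every $c\in(-1,1)$. Consider the matrix
$$A:=I-(n-1)\int\om\otimes\om\,d\mu_K ,$$
which is positive semidefinite and has trace $1$. For $\Sigma_{e_1}$ it is $e_1\otimes e_1$. Integrating the equality in $c$ and using \eqref{second}, we find
$$\int_EA\te\cdot\te\,d\sigma=\int_{E^*}\te_1^2\,d\sigma .$$
Now $\int_E(e\cdot\te)^2\,d\sigma\geq\int_{E^*}\te_1^2\,d\sigma$ for every $e\in\Sp$, with equality only if $E=\{|e\cdot\te|\leq t\}$ up to a null set. This can happen for only one pair $\pm e$. By the spectral decomposition of $A$, we conclude that $A=e\otimes e$. Then $\int(e\cdot\om)^2d\mu_K=0$, and $K$ is a needle by Lemma \ref{needle}.
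\end{proof}

\subsection{Integrands with gradient}
It is tempting to bound $F(a,r)$ by $F(a,r_0(a))$ and to apply Theorem \ref{scalar}, but the latter function of $a$ need not be convex, as the example $F=|r|$ shows. We treat first a family of integrands which accounts for this defect. Given $0\leq t<t_1\leq1$, let $\Lambda$ be the affine function which agrees with $r_0$ at $t$ and $t_1$. We call
$$T(a,r):=(r-\Lambda(a))_+$$
the \emph{hinge} of the chord joining $(t,r_0(t))$ to $(t_1,r_0(t_1))$, and we put $\varphi_T(a):=T(a,r_0(a))$. In $\D$, the hinge vanishes outside the circular segment cut off by its chord.

\begin{lemma}\label{hingelemma}
If $K\in\A$ is not a needle, then for every hinge $T$,
$$\int T(h_K,|\nabla h_K|)\,d\sigma<\int\varphi_T\,d\nu .$$
\end{lemma}
\begin{proof}
We shall compare $T$ with a multiple of $(a-t)_+$. For $t\leq a<1$ let
$$v(a):=\frac{\int_a^1\varphi_T(y)\,d\nu(y)}{\int_a^1(y-t)\,d\nu(y)},\qquad\delta(a):=\varphi_T(a)-(a-t)v(a),\qquad\lambda:=v(t).$$
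The slope $\chi(a):=(r_0(t)-r_0(a))/(a-t)$ is increasing, and $\varphi_T(a)/(a-t)=(\chi(t_1)-\chi(a))_+$. Denoting by $\langle\cdot\rangle$ the mean over $y\in(a,1)$ with the weight $(y-t)\,d\nu(y)$, we deduce, for $t<a<1$,
\begin{equation}\label{delta1}
0\leq\delta(a)\leq(a-t)\,\langle\chi(y)-\chi(a)\rangle .
\end{equation}

\smallskip\noindent
{\it An integral inequality.} For $a>0$ define
$$g(a,r):=\frac12\int_0^1\Big(1-\frac{t}{\sqrt{a^2+r^2z}}\Big)(1-z)^{(n-3)/2}\,dz .$$
This is a smooth function of $(a,r^2)$, nondecreasing in $r\geq0$, and positive for $a>t$. The substitution $y^2=a^2+r^2z$ gives
\begin{equation}\label{gint}
r^{n-1}g(a,r)=\int_a^{\sqrt{a^2+r^2}}(y-t)(a^2+r^2-y^2)^{(n-3)/2}\,dy .
\end{equation}
Applying $r\partial_a-a\partial_r$, which annihilates $a^2+r^2$, we obtain
\begin{equation}\label{gpde}
r^2g_a-ar\,g_r-(n-1)a\,g=-(a-t).
\end{equation}
Let $M(a):=r_0(a)^2g(a,r_0(a))$. By \eqref{gint}, $M(a)=r_0(a)^{3-n}\int_a^1(y-t)r_0(y)^{n-3}\,dy$, and differentiation of $v$ gives $v'=-\delta/M$. In particular $v\leq\lambda$.

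Assume for the moment that $h=h_K$ is smooth, with $0<h<1$, and evaluate $g$ at $a=h$, $r=|\nabla h|$. Since $\nabla^2h=Q-hI$, identity \eqref{gpde} shows that on $\{h>t\}$
$$\dv(g\nabla h)=-(h-t)+g\tr Q+\frac{g_r}{r}\,Q\nabla h\cdot\nabla h\geq-(h-t).$$
The vector field $(\lambda-v(h))\,g\nabla h$, extended by zero to $\{h\leq t\}$, is Lipschitz. Its divergence has integral zero, and so
\begin{equation}\label{calib}
\int P(h,|\nabla h|)\,d\sigma\leq\lambda\int(h-t)_+\,d\sigma ,
\end{equation}
where $P:=0$ for $a\leq t$, and
$$P(a,r):=\delta(a)\,\frac{r^2g(a,r)}{M(a)}+(a-t)v(a)\qquad\mbox{for }t<a<1 .$$
The function $P$ is nonnegative and continuous on $\D\cap\{a<1\}$. As $\max h_K<1$, regularization extends \eqref{calib} to the given set $K$.

\smallskip\noindent
{\it A pointwise inequality.} We claim that
\begin{equation}\label{pointwise}
P(a,r)>r-\Lambda(a)\qquad\mbox{for }t<a<t_1,\quad0\leq r<r_0(a).
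\end{equation}
Fix $a$, write $r_0=r_0(a)$, and introduce the tangents of the half angles
$$u:=\sqrt{\frac{1-a}{1+a}},\qquad\tau:=\sqrt{\frac{1-t}{1+t}},\qquad\beta:=\frac u\tau .$$
Thus $0<u\leq\beta<1$. For $0<r\leq r_0$ and $y=\sqrt{a^2+r^2z}\in[a,1]$ we have
$$r\,\partial_r\log\Big(1-\frac ty\Big)=\frac{t(y+a)}{y^2}\cdot\frac{y-a}{y-t}\leq\frac{2t}{a}\cdot\frac{1-a}{1-t}\leq2\beta^2,$$
the last step because $t/a\leq(1+t)/(1+a)$. Hence $r\partial_r\log(r^2g)\leq2+2\beta^2$. Integrating from $r$ to $r_0$ and using Bernoulli's inequality, we get
\begin{equation}\label{elastic}
\frac{r^2g(a,r)}{M(a)}\geq\Big(\frac r{r_0}\Big)^{2+2\beta^2}\geq1-2(1+\beta^2)\,\frac{r_0-r}{r_0}.
\end{equation}

Next we estimate $\delta(a)$. Parametrize $y\in(a,1)$ by $\sqrt{(1-y)/(1+y)}=u\xi$, with $0<\xi<1$. From
$$r_0=\frac{2u}{1+u^2},\qquad a-t=\frac{2(\tau^2-u^2)}{(1+u^2)(1+\tau^2)},\qquad\chi(a)=\frac{1-\tau u}{\tau+u},$$
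and the same formulae at $y$, we find
$$(a-t)(\chi(y)-\chi(a))=r_0\,\frac{(\tau-u)(1-\xi)}{\tau+u\xi}\leq r_0(1-\beta)(1-\xi).$$
The weight $(y-t)\,d\nu(y)$ is proportional to $r_0(y)^{n-2}q(\xi)\,d\xi$, where
$$q(\xi):=\frac{1-\beta^2\xi^2}{(1+u^2\xi^2)^2},\qquad1-3\beta^2\xi^2\leq q(\xi)\leq1 .$$
The factor $r_0(y)^{n-2}$ is nondecreasing in $\xi$. By Chebyshev's integral inequality, omitting it can only increase the mean of $1-\xi$, so that
$$\langle1-\xi\rangle\leq\frac{\int_0^1(1-\xi)q\,d\xi}{\int_0^1q\,d\xi}\leq\frac1{2(1-\beta^2)}.$$
Now \eqref{delta1} gives $\delta(a)\leq r_0/(2(1+\beta))$. Together with \eqref{elastic} this yields
$$P(a,r)\geq\varphi_T(a)-\frac{1+\beta^2}{1+\beta}\,(r_0-r)>\varphi_T(a)-(r_0-r)=r-\Lambda(a),$$
which is \eqref{pointwise}.

\smallskip\noindent
{\it Conclusion.} If $T(h,|\nabla h|)$ vanishes almost everywhere, there is nothing to prove. Otherwise, note that $|\nabla h|<r_0(h)$ by \eqref{contact} and Lemma \ref{needle}. By \eqref{pointwise} we then have $T\leq P$ at $(h,|\nabla h|)$, with strict inequality wherever $T>0$. From \eqref{calib} and Theorem \ref{scalar},
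$$\int T(h,|\nabla h|)\,d\sigma<\lambda\int(h-t)_+\,d\sigma\leq\lambda\int(a-t)_+\,d\nu(a),$$
and the right side is $\int\varphi_T\,d\nu$ by the definition of $\lambda$.
\end{proof}

It remains to see that hinges and convex functions of $a$ suffice to control every integrand.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\varphi(a):=F(a,r_0(a))$, so that $J$ takes the value $\int\varphi\,d\nu$ on needles. Let $K\in\A$ be a set which is not a needle, and put $R:=\max h_K<1$. We have to show that $J(K)<\int\varphi\,d\nu$.

Let $\Phi$ be the convex envelope of $\varphi$ on $[0,1]$. For an integer $N$, put $a_i=i/N$ and $Y_i=(a_i,r_0(a_i))$, $0\leq i\leq N$. Let $\Pi_N$ be the polygon with vertices $(0,0),Y_0,\dots,Y_N$, and let $\Phi_N$ be the convex envelope of the piecewise linear function which interpolates $\varphi$ at the $a_i$. Then $\Phi_N\to\Phi$ uniformly. We claim that there are finitely many hinges $T_j$ and numbers $c_j\geq0$ such that
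\begin{equation}\label{decomp}
F(a,r)\leq\Phi_N(a)+\sum_jc_jT_j(a,r)\quad\mbox{on }\Pi_N,\qquad\mbox{with equality at every }Y_i .
\end{equation}

The equality $\Phi_N(a_i)=\varphi(a_i)$ holds for $i=0$ and $i=N$. Let $i<k$ be two consecutive indices for which it holds. On the strip $a_i\leq a\leq a_k$ the function $\Phi_N$ is affine, so $G:=F-\Phi_N$ is convex. It vanishes at $Y_i$, $Y_k$ and their reflections in the axis $r=0$, and is therefore nonpositive on the part of $\Pi_N$ below the chord $Y_iY_k$.

Above the chord we use the following assertion: if $G$ is convex on the polygon $Y_i\dots Y_k$, zero at $Y_i$ and $Y_k$, and nonnegative at the other vertices, then it is majorized on this polygon, with equality at the vertices, by a nonnegative combination of hinges of chords joining these vertices. We argue by induction on $k-i$. If $k=i+1$, the empty combination works. Otherwise let $T$ be the hinge of $Y_iY_k$, and let $c\geq0$ be the least of the ratios $G(Y_l)/T(Y_l)$, $i<l<k$, attained at some index $l$. As $T$ is affine on the polygon, $G-cT$ is convex there. It is nonnegative at the vertices and vanishes at $Y_i$, $Y_l$ and $Y_k$. Thus it is nonpositive on the triangle $Y_iY_lY_k$, and the induction hypothesis applies to it on $Y_i\dots Y_l$ and on $Y_l\dots Y_k$. A hinge is nonnegative, and vanishes at all the vertices which do not lie strictly between the ends of its chord. We can therefore add the combinations obtained, which proves the assertion. Adding them over all strips proves \eqref{decomp}.

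If a chord does not meet the disc $a^2+r^2\leq R^2$, its hinge vanishes on that disc, and hence at $(h_K,|\nabla h_K|)$. The remaining chords have length at least $2\sqrt{1-R^2}$, and their hinges form a compact (possibly empty) family for the uniform norm on $\D$. On this family $\int\varphi_T\,d\nu$ is bounded away from zero, and by Lemma \ref{hingelemma} the ratio of $\int T(h_K,|\nabla h_K|)\,d\sigma$ to $\int\varphi_T\,d\nu$ is bounded by a constant less than $1$. Choose probability measures $\nu_N$ on $\{a_0,\dots,a_N\}$ which converge weakly to $\nu$. The convergence of $\int\varphi_T\,d\nu_N$ is uniform on the compact family. Hence there is a number $\gamma\in(0,1)$, independent of $N$, such that for all large $N$ and \emph{all} hinges $T$,
$$\int T(h_K,|\nabla h_K|)\,d\sigma\leq\gamma\int\varphi_T\,d\nu_N .$$
For large $N$ the polygon $\Pi_N$ contains the quarter disc of radius $R$. Both parts of \eqref{decomp} can then be used, and give
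$$J(K)\leq\int\Phi_N(h_K)\,d\sigma+\gamma\int(\varphi-\Phi_N)\,d\nu_N .$$
Letting $N\to\infty$, we arrive at
$$\int\varphi\,d\nu-J(K)\geq\Big[\int\Phi\,d\nu-\int\Phi(h_K)\,d\sigma\Big]+(1-\gamma)\int(\varphi-\Phi)\,d\nu .$$
By Theorem \ref{scalar} the right side is positive, unless $\varphi=\Phi$ and $\Phi$ is affine.

In this last case $F(a,r)-\varphi(a)$ is convex on $\D$, and it is nonpositive because it vanishes on the semicircle. It is not identically zero, since $F$ is not affine, and so it is negative in the interior of $\D$. The point $(h_K,|\nabla h_K|)$ is interior whenever $h_K>0$. Therefore $J(K)<\int\varphi(h_K)\,d\sigma=\int\varphi\,d\nu$.
\end{proof}

\section{The farthest convex sets and other consequences}\label{sec4}
\subsection{The convex sets farthest from a ball}
For $1\leq p<\infty$ consider the distances
$$d_p(K,L):=\|h_K-h_L\|_p,\qquad d_{1,p}(K,L):=\big(\|h_K-h_L\|_p^p+\|\nabla h_K-\nabla h_L\|_p^p\big)^{1/p},$$
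the norms being taken with respect to $\sigma$. The class $\A$ contains a single ball $B_m$, whose radius is $m$.

\begin{theorem}\label{farthest}
For each of the distances $d_p$ and $d_{1,p}$, and in every dimension, the sets of $\A$ farthest from $B_m$ are exactly the line segments. Their distance from $B_m$ is the radius of $\A$, that is, the minimum over $L\in\A$ of the greatest distance from $L$ to a set of $\A$.
\end{theorem}
\begin{proof}
For the first assertion, apply Theorem \ref{main} to $|a-m|^p$ and to $|a-m|^p+|r|^p$. For the second, observe that the greatest distance from $L$ to a set of $\A$ is a convex, rotation-invariant function of $h_L$. It cannot increase when $h_L$ is replaced by its average over all rotations, which is the constant $m$.
\end{proof}

\begin{remark}\rm
By scaling, this bounds the distance of any convex set $K$ from its Steiner ball $B_K$, the ball with the same Steiner point and the same mean width $\bar w(K)$. In $\R^3$, for example, $\nu$ is the uniform distribution on $[0,1]$, and we obtain
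$$d_p(K,B_K)\leq\frac{\bar w(K)}{2\,(p+1)^{1/p}},$$
with equality only for segments and points. The choice $F=\max(a,t)$, $0<t<1$, shows likewise that needles alone maximize, in $\A$, the mean width of the convex hull of $K$ and the concentric ball of radius $t$.
\end{remark}

\subsection{Moment inequalities}
For symmetric sets and $p>0$, the first assertion below is contained in \cite{LO}.

\begin{theorem}\label{moments}
Let $K$ be a convex set, not a point, with $s(K)=0$. Then
$$\frac{\|h_K\|_p}{\|h_K\|_1}\leq\frac{\|\te_1\|_p}{\|\te_1\|_1}\qquad\mbox{for }p>1,$$
and the opposite inequality holds for $-1<p<1$, $p\neq0$.

Furthermore, let $Z$ be the maximum of finitely many centered, jointly Gaussian variables, and let $Z_1$ be the orthogonal projection of $Z$ onto their linear span. If $\xi$ is a standard normal variable, then for every convex $\Phi:\R\to\R$,
$${\mathbb E}\,\Phi(Z-Z_1)\leq{\mathbb E}\,\Phi\Big(\sqrt{\pi/2}\;({\mathbb E}Z)\,|\xi|\Big).$$
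\end{theorem}
\begin{proof}
After scaling, apply Theorem \ref{scalar} to $a^p$ if $p>1$, to $-a^p$ if $0<p<1$, and to $(a+\ep)^p$, with $\ep\downarrow0$, if $p<0$.

For the second assertion, write the variables as $x_i\cdot G$, where $G$ is a standard Gaussian vector of some $\R^n$, $n\geq2$. Let $K$ be the convex hull of the $x_i$, and write $G=|G|\te$, with $\te$ uniform and independent of $|G|$. Then $Z=|G|h_K(\te)$ and ${\mathbb E}(ZG)=s(K)\in K$. Hence $Z_1=s(K)\cdot G$ and $Z-Z_1=|G|h_{K-s(K)}(\te)$. Since $m\,{\mathbb E}|G|=\sqrt{2/\pi}$, the set $K-s(K)$ is $\sqrt{\pi/2}\,{\mathbb E}Z$ times a set of $\A$. It remains to apply Theorem \ref{scalar} for each fixed value of $|G|$.
\end{proof}

\subsection{Integrands depending on the direction}
In the plane, the maximizers of
\begin{equation}\label{Jf}
J_f(K):=\int(h_K^2+f\,h_K)\,d\sigma
\end{equation}
are triangles or needles whatever the bounded function $f$, by \cite{HH}. In higher dimensions they can resemble any convex set.

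\begin{proposition}\label{dense}
Let $n\geq3$. The sets which maximize \eqref{Jf} in $\A$ for some smooth function $f$ are dense in $\A$ for the Hausdorff distance.
\end{proposition}
\begin{proof}
Through support functions, $\A$ is a convex subset of $L^2(\sigma)$. It is compact for the Hausdorff distance, so the two topologies coincide on it. Let $\mathcal E$ be the closure of the family of maximizers. As $N\to\infty$, every limit point of maximizers of $J_{Nf}$ maximizes the linear functional $\int f\,h_K\,d\sigma$. Thus each such functional attains its maximum over $\A$ on $\mathcal E$, and by the separation theorem $\A$ is the closed convex hull of $\mathcal E$. By Milman's converse to the Krein--Milman theorem, $\mathcal E$ contains all extreme points of $\A$. These include the simplicial polytopes of $\A$, because a polytope all of whose two-dimensional faces are triangles is indecomposable \cite[Section 3.2]{Sch}. Simplicial polytopes are dense, and so $\mathcal E=\A$.
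\end{proof}

\begin{remark}\rm
The local character of the integrand is needed as well. The functional $\int(h_K(\te)-h_K(-\te))^2\,d\sigma$ is convex and rotation-invariant, but it vanishes on needles.
\end{remark}

\begin{remark}\rm
The distance $d_p(K,L)$ from a fixed set $L\in\A$ other than the ball has an integrand which depends on the direction, although in a special way. Neither Theorem \ref{main} nor Proposition \ref{dense} determines its maximizers.
\end{remark}

\end{document}
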